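\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{times}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\Ordo}{{\mathcal{O}}}
\newcommand{\pot}{\textsc{POT}}
\newcommand{\inc}{\mathord{\parallel}}

\title{Partially Ordered Time by Variable Elimination: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The network consistency problem for partially ordered time ({\pot}) asks whether $n$ events can be placed in a partial order so that each pair stands in one of a prescribed set of relations. Eriksson and Lagerkvist showed that it can be solved in $\Ordo^*(n!/2^{n/2})$ time, roughly $(0.26n)^n$, and polynomial space. We give a short, self-contained proof of this theorem. It rests on one rule for eliminating a variable, and on distinguishing whether or not a solution contains a long chain. The same proof gives the smaller running time $\Ordo^*((n\ln\ln n/\ln n)^n)$, again deterministically and in polynomial space.
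\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In \emph{qualitative reasoning}, objects such as time points, intervals and regions are described by how they relate to each other, without coordinates. Familiar formalisms are Allen's interval algebra, the region connection calculus (RCC) and various point algebras; see the survey~\cite{dylla}. For each of them, the basic task is to decide whether a description can be realized.

This paper concerns the point algebra for \emph{partially ordered time} ({\pot}). As in Lamport's model of a distributed system~\cite{lamport}, one event may be before ($<$), after ($>$), equal to ($=$) or incomparable with ($\inc$) another. An instance specifies which of these relations are allowed for each pair. For example, it may allow $\{<,>\}$ for $a,b$ and for $b,d$, but only $\inc$ for $a,d$. This description is consistent: $b$ can come before both of the other events or after both, although it cannot lie between them.

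\subsection*{Related work}
The problem is NP-complete. Its tractable subclasses were determined by Broxvall and Jonsson~\cite{broxvall}, and Kompatscher and Pham~\cite{kompatscher} proved a dichotomy for all languages that are first-order definable in the random partial order. Enumerating orders of the $n$ variables solves {\pot} in $\Ordo^*((0.368n)^n)$ time~\cite{jl,jlo}.\footnote{$\Ordo^*(\cdot)$ hides factors polynomial in the size of the input.}

Eriksson and Lagerkvist~\cite{el} lowered this to $\Ordo^*(n!/2^{n/2})$ time, in polynomial space. Their algorithm enumerates sequences of unordered pairs of variables, and orients the pairs by greedy rules and local consistency. The proof compares three reduction procedures and describes the overlapping configurations of pairs on which the greedy rules can err. It then removes these configurations by repeated exchanges, whose termination needs a further argument. This is the only earlier proof of the theorem that we know of.

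Running times of the form $o(n)^n$ have been obtained by dynamic programming: $\Ordo^*((cn/\log n)^n)$ for Allen's algebra~\cite{elallen}, and an asymptotically matching bound for RCC-8 by Lagerkvist, Groven and Eriksson~\cite{lge}. Since {\pot} can be expressed in RCC-8 by reading $<$ as ``proper part of'', the latter result also applies to {\pot}, and is asymptotically faster than ours. However, that algorithm relies on storing intermediate states, and we are not aware of a polynomial-space version.

\subsection*{Our contribution}
We prove that, for every integer $h$ with $1\le h\le n$, {\pot} can be solved in
\[
\Ordo^*(h^n+n^{n-h})
\]
time and polynomial space. Taking $h=\lceil n/4\rceil$ gives $\Ordo^*((0.25n)^n)$, and hence the theorem of~\cite{el}.\footnote{The constants $0.2601$ and $0.26$ stated in~\cite{el} are roundings of $1/(e\sqrt2)=0.26013\ldots$. Our bound covers both of them as written.} A smaller $h$ gives $\Ordo^*((n\ln\ln n/\ln n)^n)$. To our knowledge, this is the first $o(n)^n$ bound for {\pot} in polynomial space.

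The idea is to remove the variables of an unknown solution from the bottom up. If all chains of the solution have at most $h$ elements, it is enough to guess the level of each variable. If there is a longer chain, its elements never have to be guessed: at each step, either we can recognize a variable that is safe to remove, or there are two minimal elements, one of which is outside the chain. Equalities between variables are handled separately by a substitution argument. No local consistency or exchange argument is needed.

Several ingredients have precedents. Our networks are a directed form of the comparability graph sandwich problem of Golumbic, Kaplan and Shamir~\cite{gks}. Variable elimination is a standard method for constraint problems~\cite{dechter}, and our free variables resemble the free sets that Bodirsky and K\'ara~\cite{bk} use for linearly ordered time. The levels are those of Mirsky's theorem~\cite{mirsky}, and the substitution is the usual lexicographic sum of orders. Trade-offs between chains and antichains occur in exact algorithms for a \emph{given} partial order~\cite{kozma,kozmatan}. The plan of guessing part of an ordering and completing it greedily is that of~\cite{el}. The proof below uses no result from these papers.

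Section~\ref{sec:prelim} defines the problem, Section~\ref{sec:partial} contains the proof, and Section~\ref{sec:conc} discusses it.

\section{Preliminaries}\label{sec:prelim}

A \emph{partial order} is a reflexive, antisymmetric and transitive relation $\le$. Any two elements stand in exactly one of the relations $<$, $>$, $=$ and $\inc$, where $\inc$ denotes incomparability. A \emph{chain} is a set of pairwise comparable elements. An element is \emph{minimal} if no element is strictly below it.

\begin{tcolorbox}[colback=white,title={\textsc{Partially Ordered Time}}]
\textbf{Instance:} A pair $I=(V,C)$, where $V$ is a set of $n$ variables and $C$ is a set of constraints $c(x,y)\subseteq\{<,>,=,\inc\}$ with $x,y\in V$.

\textbf{Question:} Does $I$ have a \emph{model}, that is, a map $f$ from $V$ to a partially ordered set such that, for each constraint $c(x,y)$, the relation between $f(x)$ and $f(y)$ belongs to $c(x,y)$?
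\end{tcolorbox}

In~\cite{el} the ordered set must have at most $n$ elements. This makes no difference, since it can be restricted to the image of $f$.

We always \emph{normalize} instances, which takes polynomial time. A constraint $c(x,x)$ is dropped if it contains $=$, and otherwise the instance is rejected. For distinct $x,y$ we combine all constraints on these two variables into a single set $c(x,y)$ of allowed relations, which contains all four relations if there is no constraint. Thus $c(y,x)$ is $c(x,y)$ with $<$ and $>$ exchanged.

\section{Partially Ordered Time}\label{sec:partial}

We first solve the problem when distinct variables must receive distinct values. The general problem then reduces to $\Ordo(n^2)$ instances of this case, each with at most $n$ variables.

\subsection{Definitions}
When equality is excluded, a constraint can only demand comparability or forbid a direction. We record these two kinds of requirement separately.

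\begin{definition}\label{def:network}
A \emph{network} $N$ consists of a finite set $V$ of variables and two sets $E(x),F(x)\subseteq V\setminus\{x\}$ for each $x\in V$, where $y\in E(x)$ if and only if $x\in E(y)$. A \emph{solution} of $N$ is a partial order $\le$ on $V$ such that, for all $x\in V$,
\begin{enumerate}
\item[(E)] $x$ is comparable with every $y\in E(x)$, and
\item[(F)] $x\not\le z$ for every $z\in F(x)$.
\end{enumerate}
A variable $x$ is \emph{free} if $F(x)=\emptyset$.
\end{definition}

\begin{definition}\label{def:separable}
Let $(V,C)$ be a {\pot} instance. A set $X\subseteq V$ is \emph{separable} if there is a partial order on $X$ in which any two distinct $x,y\in X$ stand in a relation from $c(x,y)$. The network $N_X$ has variable set $X$ and
\begin{align*}
E(x)&=\{y\in X\setminus\{x\} : \inc\notin c(x,y)\},\\
F(x)&=\{y\in X\setminus\{x\} : \mathord{<}\notin c(x,y)\}.
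\end{align*}
\end{definition}

The set $X$ is separable if and only if $N_X$ has a solution. Indeed, for distinct $x,y$, condition (E) excludes $x\parallel y$ exactly when it is not allowed, condition (F) at $x$ does the same for $x<y$, and condition (F) at $y$ does the same for $x>y$. Note also that subsets of separable sets are separable, as are all sets with at most one element.

We use a single operation on networks. If $x$ is to be minimal, the variables of $E(x)$ must lie above it, and so they inherit its prohibitions.

\begin{definition}\label{def:elim}
Let $x$ be a variable of a network $N$ with $E(x)\cap F(x)=\emptyset$. To \emph{eliminate} $x$, replace $F(y)$ by $F(y)\cup F(x)$ for every $y\in E(x)$, and then delete $x$ from the variable set and from all sets $E(\cdot)$ and $F(\cdot)$. The result is denoted by $N/x$. For any other $x$, $N/x$ is undefined.
\end{definition}

The disjointness condition ensures that no $y$ enters its own set $F(y)$, so $N/x$ is again a network.

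\begin{example}
The instance from the introduction has $E(a)=E(d)=\{b\}$, $E(b)=\{a,d\}$, $F(a)=\{d\}$, $F(d)=\{a\}$ and $F(b)=\emptyset$. Eliminating $a$ gives $F(b)=\{d\}$, which records that $a<b$ rules out $b<d$. Now $b$ cannot be eliminated, but $d$ is free. Eliminating $d$ and then $b$ corresponds to the solution in which $b$ comes after both other events.
\end{example}

\subsection{The algorithm}
The first lemma contains all that we need to know about elimination.

\begin{lemma}\label{lem:elim}
Let $N$ be a network with a non-empty variable set $V$, and let $x\in V$.
\begin{enumerate}
\item If $N/x$ is defined and has a solution, then $N$ has a solution.
\item If $\le$ solves $N$, and $x$ is free or minimal in $\le$, then $N/x$ is defined and the restriction of $\le$ to $V\setminus\{x\}$ solves it.
\item If $N$ has no free variable, then every solution has at least two minimal elements.
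\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\le$ solve $N/x$, and put
\[
U=\{z\in V\setminus\{x\} : y\le z \text{ for some } y\in E(x)\}.
\]
Add $x$ as a new minimal element that is strictly below exactly the elements of $U$. The result is a partial order because $U$ is closed upwards. Requirements of $N$ not involving $x$ hold because they are also requirements of $N/x$. Those of the form $y\not\le x$ hold because $x$ is minimal, and $x$ is comparable with all of $E(x)$ because $E(x)\subseteq U$. Finally, if $z\in F(x)$, then $N/x$ requires $y\not\le z$ for every $y\in E(x)$. Hence $z\notin U$, that is, $x\not\le z$.

(2) It suffices to show that $y\not\le z$ for all $y\in E(x)$ and $z\in F(x)$. This gives $y\ne z$, so that $N/x$ is defined, and it verifies all the new requirements of $N/x$. If $x$ is free, there is no such $z$. If $x$ is minimal, then $x<y$ by (E), so $y\le z$ would imply $x\le z$, contrary to (F).

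(3) Every element of a finite partial order is greater than or equal to a minimal one. So a unique minimal element is below all other variables, and is then free by (F).
\end{proof}

Thus a network has a solution if and only if all its variables can be eliminated in some order. We next show that few orders have to be tried.

\begin{lemma}\label{lem:search}
Let $1\le h\le n$ be integers. Whether a network with at most $n$ variables has a solution can be decided in $(h^n+n^{n-h})\,n^{\Ordo(1)}$ time and $n^{\Ordo(1)}$ space.
\end{lemma}

\begin{proof}
Number the variables in $V$. We perform the following \emph{runs}, each starting from the given network.
\begin{enumerate}
\item[(A)] For each map $\ell\colon V\to\{1,\dots,h\}$: eliminate the variables in order of non-decreasing $\ell$, breaking ties by number.
\item[(B)] For each list $w$ of at most $n-h$ variables: while the current network is non-empty, eliminate its first free variable if it has one, and otherwise eliminate the next unread entry of $w$.
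\end{enumerate}
A run is abandoned if it asks for an undefined elimination or reads past the end of $w$. We accept if and only if some run reaches the empty network. There are at most $h^n+n\cdot n^{n-h}$ runs. Each takes polynomial time, and they can be generated one at a time in polynomial space.

The empty network has a solution. So if we accept, then the given network has one by Lemma~\ref{lem:elim}(1).

Conversely, fix a solution $\le$. Call a step \emph{safe} if it eliminates a variable that is free in the current network or $\le$-minimal among the remaining variables. By Lemma~\ref{lem:elim}(2) and induction, as long as all steps are safe, the eliminations are defined and the restriction of $\le$ solves the current network. It remains to find a run that takes safe steps until no variable is left.

Suppose first that every chain has at most $h$ elements. Let $\ell(x)$ be the largest size of a chain with greatest element $x$. Then $1\le\ell(x)\le h$, and $x<y$ implies $\ell(x)<\ell(y)$. Hence run (A) for $\ell$ always eliminates a minimal element.

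Suppose instead that some chain $K$ has more than $h$ elements. We follow the rule in (B) and construct $w$ along the way. A step that eliminates a free variable is safe. Whenever there is no free variable, the remaining order has two minimal elements by Lemma~\ref{lem:elim}(3). They are incomparable, so one of them is outside $K$. We append this variable to $w$ and eliminate it, which is also safe. The entries of the final list $w$ are distinct elements of $V\setminus K$, so there are at most $n-h$ of them. Run (B) for this list takes exactly the steps just described.
\end{proof}

We now turn to equality. A minimal obstruction to keeping the variables distinct forces all of its variables to coincide.

\begin{lemma}\label{lem:equal}
Let $I=(V,C)$ be a {\pot} instance. If $X\subseteq V$ is not separable but all its proper subsets are, then every model of $I$ is constant on $X$.
\end{lemma}

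\begin{proof}
Suppose that a model $f$ is not constant on $X$, and partition $X$ into classes according to the value of $f$. Each class $Y$ is a proper subset of $X$, so it has a partial order $\le_Y$ witnessing that it is separable. For $x,y\in X$, let $x\sqsubseteq y$ if either $f(x)<f(y)$, or $x$ and $y$ lie in the same class $Y$ and $x\le_Y y$.

This relation is reflexive. If $x\sqsubseteq y\sqsubseteq z$, then either $f(x)<f(z)$ or all three lie in one class, and transitivity and antisymmetry follow. Two variables from different classes are related under $\sqsubseteq$ as their images under $f$ are. Two distinct variables from the same class $Y$ are related as in $\le_Y$. In both cases their constraint holds, so $X$ is separable, a contradiction.
\end{proof}

The main result follows by combining the last two lemmas.

\begin{theorem}\label{thm:main}
Given a {\pot} instance with $n$ variables and an integer $h$ with $1\le h\le n$, one can decide whether the instance has a model deterministically in $\Ordo^*(h^n+n^{n-h})$ time and polynomial space. In particular, {\pot} is solvable in polynomial space within each of the following time bounds:
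\begin{enumerate}
\item $\Ordo^*((n/4)^n)$, and hence both $\Ordo^*(n!/2^{n/2})$ and $\Ordo^*((0.26n)^n)$;
\item $\Ordo^*((n\ln\ln n/\ln n)^n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We test a set $X$ for separability by applying Lemma~\ref{lem:search} to $N_X$, always with the original values of $n$ and $h$.

If $V$ is separable, then the identity map is a model and we accept. Otherwise, start with $X=V$ and go through the variables once, deleting $x$ from $X$ whenever $X\setminus\{x\}$ is not separable. The final set $X$ is not separable, so $|X|\ge2$. For each $x\in X$, the set $X\setminus\{x\}$ is contained in a set that was found to be separable. Hence all proper subsets of $X$ are separable.

Choose distinct $x,y\in X$. By Lemma~\ref{lem:equal}, every model gives them the same value. Replacing $y$ by $x$ in all constraints and deleting $y$ therefore does not change the answer. We normalize the new instance, which may reject it, and repeat. There are at most $n$ rounds, each with at most $n+1$ separability tests. This proves the first statement.

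For the particular bounds, let $k\ge1$ be a real number with $k^k\le n$, and put $h=\lceil n/k\rceil$. Then
\[
h^n\le (n/k)^n(1+k/n)^n\le e^k(n/k)^n
\quad\text{and}\quad
n^{n-h}\le (n/n^{1/k})^n\le (n/k)^n .
\]
For (1), take $k=4$ when $n\ge256$, and note that $n!/2^{n/2}\ge (n/(e\sqrt2))^n\ge (n/4)^n$. For (2), take $k=\ln n/\ln\ln n$ when $n\ge16$. Then $1\le k\le\ln n$, so $k^k\le(\ln n)^k=n$ and $e^k\le n$. For the finitely many smaller values of $n$, any $h$ will do.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

The saving over enumerating all orders of a solution with a long chain comes from one observation: a network has a free variable, or all its solutions have two minimal elements.

The same observation explains the form of the bound in~\cite{el}. Suppose that we eliminate a free variable whenever there is one, and otherwise branch over all unordered pairs of variables, eliminating each pair in one fixed order. This is correct by Lemma~\ref{lem:elim}, since two minimal elements can be eliminated in either order. The largest number $L(n)$ of leaves of the search tree satisfies $L(0)=L(1)=1$ and $L(n)\le\max\{L(n-1),\binom n2L(n-2)\}$, so $L(n)\le n!/2^{\lfloor n/2\rfloor}$.

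We leave three questions open. Can the factor $\ln\ln n$ in Theorem~\ref{thm:main} be removed while keeping the space polynomial? Is there an equally simple elimination rule for RCC-5 or RCC-8, where incomparability splits into several relations? Finally, can {\pot} be solved in $2^{\Ordo(n)}$ time? Our argument avoids guessing the elements of one chain, and handling many chains at once would be a natural next step.

\end{document}
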